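# A sharp threshold for high-probability minimax probability machines

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimax probability machine promises class error rates $\epsilon_0$ and $\epsilon_1$ when two ellipsoids, built from the class means and covariance matrices, are disjoint. In this paper we determine how far apart the ellipsoids must be, in the worst case, when the moments are estimated from $m_0$ and $m_1$ independent observations in a ball of radius $R$ of arbitrary dimension. For $\epsilon_0,\epsilon_1\le 1/2$ the critical distance is asymptotically

$$\rho=R\sqrt{\frac{1}{\epsilon_0m_0}+\frac{1}{\epsilon_1m_1}},$$

with leading constant one. Fix a small $\eta>0$. With probability $1-\delta$, whenever the distance is at least $(1+\eta)\rho$, a hyperplane computed from the empirical moments has true error rates $\mathrm{err}_j\le(1+o(1))\epsilon_j$. Randomising its bias gives $\mathrm{err}_0/\epsilon_0+\mathrm{err}_1/\epsilon_1\le1+o(1)$. The remainders vanish when $\epsilon_jm_j\gg\ln^3((m_0+m_1)/\delta)$. Conversely, we construct distributions for which the distance is at least $(1-\eta)\rho$ with probability tending to one, yet no hyperplane with normal in the span of the sample has the first property, and no classifier has the second.

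**Keywords** Classification · Minimax program · Moment uncertainty · Lower bounds

## 1 Introduction

In this paper we ask how much of the guarantee of a moment-based classifier is lost when its moments are estimated. The minimax probability machine (MPM) of Lanckriet et al. (2003) bounds the future misclassification rate using the mean and covariance matrix of each class. In high dimensions the empirical moments can suggest perfect separation even when the classes overlap, so a correction is needed.

Cousins and Shawe-Taylor (2017) supplied one in their high-probability MPM (HP-MPM), which adds a regulariser of order $R^2\sqrt{\ln(1/\delta)/m_j}$ to each covariance matrix. When the projected variances are small, it requires the class means to be separated by a distance of order $Rm_j^{-1/4}$. The authors found this too restrictive in many of their experiments. They used a fraction of the regulariser chosen by validation, and proposed tighter moment deviation bounds as a way of recovering a guarantee.

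We find the limit to which such a correction can be reduced, if the aim is to guarantee the true error rates up to a factor $1+o(1)$. It suffices for the two empirical ellipsoids to be slightly more than $\rho$ apart (Theorem 1), and it does not suffice for them to be slightly less than $\rho$ apart (Theorem 2). This identifies the leading constant, the dependence on the target error rates, and the way the uncertainties of the two classes combine, which is in quadrature. The confidence level appears only in the remainder.

The upper bound concerns one particular hyperplane. We show that no absolute multiple of $\rho$ protects every hyperplane lying between the ellipsoids (Proposition 2). Moment deviation bounds that apply to all hyperplanes at once therefore cannot reach the threshold.

We review the MPM and related work in Sect. 2. In Sect. 3 we prove a high-probability bound for a family of regularised discriminants, and in Sect. 4 we use it to obtain the optimisation scheme and its guarantee. The lower bounds are in Sect. 5, and Sect. 6 discusses the scope of the results.

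## 2 Minimax probability machines

For $j=0,1$, let $\mathcal D_j$ be a distribution on the ball $\|x\|\le R$ of a separable Hilbert space, whose inner product we write as $w^Tx$. We observe $m_j$ points from $\mathcal D_j$, all independent, and put $n=m_0+m_1$. The empirical mean and covariance of class $j$, both normalised by $m_j$, are $\hat x_j$ and $\hat\Sigma_j$. We write

$$\Delta=\hat x_1-\hat x_0,\qquad \hat\sigma_j(w)=\sqrt{w^T\hat\Sigma_jw}.$$

The hyperplane $(w,b)$ predicts class 1 when $w^Tx\ge b$. For any classifier, $\mathrm{err}_j$ is the probability that it misclassifies a new point from $\mathcal D_j$, averaged over any internal randomisation.

Given target rates $\epsilon_j\in(0,1/2]$, put $\kappa_j=\sqrt{1/\epsilon_j-1}\ge1$. Lanckriet et al. (2003) showed that a hyperplane meets these rates for all distributions with given moments if it lies more than $\kappa_j$ standard deviations from each class mean, on the correct side. For the empirical moments, this means that it strictly separates the ellipsoids

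$$\mathcal E_j=\{\hat x_j+\hat\Sigma_j^{1/2}v:\|v\|\le\kappa_j\}.$$

We study the Euclidean distance between them,

$$\Gamma=\max_{\|w\|\le1}\left\{w^T\Delta-\kappa_0\hat\sigma_0(w)-\kappa_1\hat\sigma_1(w)\right\}. \tag{1}$$

The HP-MPM takes $\kappa_0=\kappa_1=\kappa$. Using the deviation bounds of Shawe-Taylor and Cristianini (2003), it asks for a vector $\|w\|\le1$ with

$$w^T\Delta\ge\sum_{j}\sqrt{\kappa^2\hat\sigma_j(w)^2+(2+\kappa^2)A_j},\qquad A_j=\frac{2R^2}{\sqrt{m_j}}\left(2+\sqrt{2\ln\frac2\delta}\right). \tag{2}$$

For $m_0,m_1\ge4$ this implies $\Gamma\ge2\rho$. Indeed, $\hat\sigma_j(w)\le R$ and $A_j\ge6R^2/\sqrt{m_j}$, so squaring shows that the $j$th term in (2) is at least $\kappa\hat\sigma_j(w)+2R\sqrt{(1+\kappa^2)/m_j}$. Our condition will thus accept every rate up to $1/2$ that the HP-MPM accepts.

Several earlier results are close to ours. Nath and Bhattacharyya (2007) built classifiers from the distance between the two ellipsoids. A penalty proportional to $\sqrt{1+\kappa^2}\,\|w\|$ arises when the moments are assumed to lie in a Gelbrich ball (Nguyen et al. 2021). The scale $R/\sqrt m$ is familiar from the optimistic rates of Srebro et al. (2010), where it is multiplied by logarithmic factors and a large constant.

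For the square loss, related bounds with leading constant one are known for tuned online gradient descent (Cesa-Bianchi et al. 1996) and, uniformly over predictors, for Gaussian multi-index models (Zhou et al. 2023). Leave-one-out arguments give bounds in expectation for ridge regression (Zhang 2003; Mourtada and Rosasco 2022), and the factor $a^2$ in Sect. 3 comes from that line of work. Concentration of leave-one-out estimates has been studied under stability and distributional assumptions (Abou-Moustafa and Szepesvári 2019; Avelin and Viitasaari 2022). We need the constant one for each class separately, with high probability, for all bounded distributions, and for a predictor tuned on its own empirical moments. To our knowledge, neither this bound nor the resulting threshold has been obtained before.

## 3 High-probability bounds for regularised discriminants

From now on we rescale the inputs so that $R=1$. The letter $C$ denotes an absolute constant that may change between occurrences. Fix $\eta\in(0,1]$ and $\delta\in(0,1)$, and put

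$$\Lambda=\ln\frac{4n}{\delta},\qquad \omega_j=\frac{\Lambda^3}{\eta^3m_j}.$$

For parameters $t_j\ge\eta/m_j$ we consider the regularised Fisher discriminant

$$w=\left(I+\hat\Sigma_0/t_0+\hat\Sigma_1/t_1\right)^{-1}\Delta \tag{3}$$

and its two residual functions

$$r_1(x)=t_1+w^T(\hat x_1-x),\qquad r_0(x)=t_0+w^T(x-\hat x_0). \tag{4}$$

Note that $\|w\|\le\|\Delta\|\le2$. The mean square of $r_j$ on the sample from class $j$ is $t_j^2+\hat\sigma_j(w)^2$. We will compare it with a clipped mean square on new points.

The classes play symmetric roles, so we treat class 1. Condition on the sample from class 0, fix $t_0,t_1$ and a scale $\gamma>0$, and write

$$m=m_1,\qquad\lambda=mt_1\ge\eta,\qquad a=1+\frac1\lambda,\qquad\beta=\frac{200\Lambda}{\eta^2m}.$$

Since $a\le2/\eta$, we have $a^2/m\le\beta$.

We first extend the discriminant to samples of any size, keeping these numbers fixed. Let $\xi(x)=(-x,1)$. For a finite non-empty multiset $S$ in the unit ball, define

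$$H_S=\lambda\begin{pmatrix}I+\hat\Sigma_0/t_0&0\\0&0\end{pmatrix}+\sum_{x\in S}\xi(x)\xi(x)^T,\qquad\theta_S=\frac\lambda\gamma H_S^{-1}\xi(\hat x_0),$$

and $f_S(x)=\theta_S^T\xi(x)$. If $S$ is the sample from class 1, then $\sum_S r_1(x)=\lambda$ and $\sum_S r_1(x)x=\lambda\hat x_1-m\hat\Sigma_1w$. Substitution shows that $\gamma\theta_S=(w,\,t_1+w^T\hat x_1)$, so that $f_S=r_1/\gamma$.

For any $\theta=(v,c)$ and $\|x\|\le1$, the identity $c=\theta^T\xi(x)+v^Tx$ gives

$$\|\theta\|^2\le3\|v\|^2+2(\theta^T\xi(x))^2. \tag{5}$$

Hence $H_S\succeq(\eta/3)I$, and the inverse above exists.

Let $M=\mathbb E\,\xi(x)\xi(x)^T$ for $x\sim\mathcal D_1$. We call $S$ *good* if it is non-empty and $M\preceq\beta H_S$. Adding a point to a good multiset leaves it good. A standard argument shows that the sample is good with high probability.

**Lemma 1** *Suppose $m\ge64\Lambda$, and let $\hat M$ be the average of $\xi(x)\xi(x)^T$ over the sample from class 1. With probability at least $1-\delta/4$,*

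$$M\preceq2\hat M+\frac{64\Lambda}{m}I. \tag{6}$$

*On this event the sample is good for every permitted choice of $t_0,t_1$.*

*Proof* We use the following inequality of Hsu et al. (2012). If $X_1,\dots,X_m$ are independent copies of a centred symmetric random matrix $X$, with $X\preceq I$, $\mathbb EX^2\preceq vI$ and $\operatorname{tr}\mathbb EX^2\le vd_*$, then for $u>0$

$$\Pr\left\{\lambda_{\max}\Big(\frac1m\sum_iX_i\Big)>\sqrt{\frac{2vu}m}+\frac u{3m}\right\}\le\frac{d_*u}{e^u-u-1}.$$

Put $\tau=64\Lambda/m$, $Y=(M+\tau I)^{-1/2}\xi\xi^T(M+\tau I)^{-1/2}$ and $X=\mathbb EY-Y$. Since $\|\xi\|^2\le2$, we have $\mathbb EX^2\preceq\mathbb EY^2\preceq(2/\tau)\mathbb EY$. Also $\mathbb EY\preceq I$ and $\operatorname{tr}\mathbb EY\le2/\tau$, so we may take $v=d_*=2/\tau$.

With $u=\Lambda\ge2$, the threshold is at most $1/2$ and the probability is at most $me^{-\Lambda}\le\delta/4$. Outside this event $M-\hat M\preceq(M+\tau I)/2$, which is (6). In infinite dimensions, apply the argument to the first $d$ coordinates. The resulting events decrease with $d$, and (6) holds on their intersection.

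The last claim follows from $m\hat M\preceq H_S$ and $I\preceq(3/\eta)H_S$. □

The factor 2 and the logarithm in (6) will affect only the remainder. The main term comes from the effect of adding one observation. We use the clipped square

$$\phi(y)=\begin{cases}y^2&|y|\le1,\\2-(2-|y|)^2&1\le|y|\le2,\\2&|y|\ge2.\end{cases}$$

It satisfies $\min(1,y^2)\le\phi(y)\le\min(2,y^2)$. Its derivative is 2-Lipschitz, with $|\phi'(y)|\le2|y|$. As functions of $|y|$, $\phi(y)$ is non-decreasing and $\phi(y)/y^2$ is non-increasing.

For $\alpha\in(0,1]$ and $x\sim\mathcal D_1$, define

$$L(S)=\mathbb E_x\phi(f_S(x)),\qquad N(S)=\mathbb E_xf_S(x)^2,\qquad V(S)=\frac{a^2}m\sum_{x'\in S}f_S(x')^2,$$

$$Z(S)=L(S)-(1+\alpha)V(S)-\alpha N(S).$$

We write $S+z$ for $S$ with the point $z$ added.

**Lemma 2** *Let $S$ be good, let $z\sim\mathcal D_1$, and put $\ell(z)=\phi(af_{S+z}(z))$. Then*

$$\mathbb E_z\ell(z)\ge L(S)-4\beta, \tag{7}$$

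$$\mathbb E_z\big[\ell(z)\,(Z(S)-Z(S+z))\big]\le17\beta\,(N(S)+V(S)). \tag{8}$$

*Proof* We drop $S$ from the notation. Let $k(x,z)=\xi(x)^TH^{-1}\xi(z)$ and $h(z)=k(z,z)$. The Sherman–Morrison formula gives

$$f_{S+z}(x)=f(x)-k(x,z)q(z),\qquad q(z)=\frac{f(z)}{1+h(z)}=f_{S+z}(z). \tag{9}$$

Let $H_{11}\succeq\lambda I$ be the upper left block of $H$. Block inversion gives $H^{-1}=\operatorname{diag}(H_{11}^{-1},0)+\theta_*\theta_*^T$ for a vector with $\theta_*^TH\theta_*=1$. Put $\psi(z)=\theta_*^T\xi(z)$. Then $1+h\le a+\psi^2$, and $\mathbb E\psi^2\le\beta$ because $S$ is good. As $a\ge1$, it follows that $|aq|\ge|f|/(1+\psi^2)$. Therefore

$$\ell\ge\frac{\phi(f)}{(1+\psi^2)^2}\ge\phi(f)-4\psi^2,$$

which proves (7).

For (8), write $\|\cdot\|_2$ for the norm of $L^2(\mathcal D_1)$. Goodness implies $\|H^{-1/2}\mathbb E[p(x)\xi(x)]\|\le\sqrt\beta\,\|p\|_2$ for every square-integrable $p$. For independent $x,z\sim\mathcal D_1$ we thus have

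$$\big|\mathbb E[p(x)k(x,z)\tilde p(z)]\big|\le\beta\|p\|_2\|\tilde p\|_2. \tag{10}$$

Goodness also gives $\mathbb E_xk(x,z)^2\le\beta h(z)$. Since $\ell\le2$ and $h/(1+h)^2\le1/4$,

$$\|\ell q\|_2\le2\sqrt N,\qquad\mathbb E\big[\ell(z)q(z)^2k(x,z)^2\big]\le\beta N/2. \tag{11}$$

By (9) and the smoothness of $\phi$,

$$\begin{aligned}L(S)-L(S+z)&\le\mathbb E_x\big[\phi'(f(x))k(x,z)q(z)+k(x,z)^2q(z)^2\big],\\N(S+z)-N(S)&=\mathbb E_x\big[-2f(x)k(x,z)q(z)+k(x,z)^2q(z)^2\big].\end{aligned}$$

Multiply by $\ell(z)$ and average over $z$. By (10), (11) and $\|\phi'(f)\|_2\le2\sqrt N$, each result is at most $\frac92\beta N$.

It remains to treat $V$. Put $g(z)=\sum_{x\in S}f(x)k(x,z)$. Since $\sum_S\xi\xi^T\preceq H$,

$$\sum_{x\in S}k(x,z)^2\le h(z),\qquad\|g\|_2^2\le\beta\Big\|H^{-1/2}\sum_{x\in S}f(x)\xi(x)\Big\|^2\le\beta\sum_{x\in S}f(x)^2=\frac{\beta mV}{a^2}.$$

Using (9) again,

$$V(S+z)-V(S)\le\frac{a^2}m\big[(1+h(z))q(z)^2-2q(z)g(z)\big]\le\frac{a^2}m\big[f(z)^2+2|f(z)g(z)|\big].$$

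Because $a^2/m\le\beta$, the last expression has expectation at most $\beta(N+2\sqrt{NV})\le\beta(2N+V)$. With $\ell\le2$ and $\alpha\le1$, the left side of (8) is therefore at most $9\beta N+4\beta(2N+V)\le17\beta(N+V)$. □

We turn this into an exponential bound through a differential inequality for the moment generating function, in the manner of Stein's method for concentration (Chatterjee 2007). Making the sample size Poisson lets us add a point without changing the law under study.

**Proposition 1** *Let $S$ consist of $m$ independent draws from $\mathcal D_1$. For fixed $t_0,t_1,\gamma,\alpha$ and every $u>0$,*

$$\Pr\left\{S\text{ is good and }Z(S)>4\beta+\frac{17\beta u}\alpha\right\}\le e\sqrt m\,e^{-u}.$$

*Proof* Let $\Pi$ consist of a Poisson number, with mean $m$, of independent draws from $\mathcal D_1$. The Mecke equation (Last and Penrose 2017, Theorem 4.1) states that for non-negative measurable $F$,

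$$\mathbb E\sum_{z\in\Pi}F(\Pi,z)=m\,\mathbb EF(\Pi+z,z),$$

where on the right $z\sim\mathcal D_1$ is independent of $\Pi$.

For $0\le s\le\alpha/(17\beta)$, let $W_s=e^{sZ}$ on good multisets. On other multisets we set $W_s$, and every product containing it, to zero. The function $Z$ is bounded, because $H_S\succeq(\eta/3)I$ bounds both $\|\theta_S\|$ and $\sum_Sf_S^2\le\theta_S^TH_S\theta_S$ uniformly in $S$.

We apply the Mecke equation, then the preservation of goodness, and then $e^y\ge1+y$ together with Lemma 2:

$$\begin{aligned}\mathbb E[W_s(\Pi)V(\Pi)]&=\mathbb E\big[W_s(\Pi+z)\,a^2f_{\Pi+z}(z)^2\big]\\&\ge\mathbb E\big[W_s(\Pi)\,\ell(z)\,e^{s(Z(\Pi+z)-Z(\Pi))}\big]\\&\ge\mathbb E\big[W_s(\Pi)\,\{L(\Pi)-4\beta-17s\beta(N(\Pi)+V(\Pi))\}\big].\end{aligned}$$

Since $17s\beta\le\alpha$, rearranging gives

$$\frac{d}{ds}\mathbb EW_s=\mathbb E[W_sZ]\le4\beta\,\mathbb EW_s.$$

As $\mathbb EW_0\le1$, we obtain $\mathbb EW_s\le e^{4\beta s}$. Markov's inequality at $s=\alpha/(17\beta)$ bounds the stated probability for $\Pi$ by $e^{-u}$. Finally, condition on $|\Pi|=m$, an event of probability at least $1/(e\sqrt m)$. □

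The parameters may now be allowed to depend on the data.

**Corollary 1** *With probability at least $1-\delta$, the following holds for both classes $j$ and all*

$$t_0\in[\eta/m_0,2],\qquad t_1\in[\eta/m_1,2],\qquad\gamma\in[1/n,8],\qquad\epsilon\in(0,1].$$

*If the discriminant (3) satisfies*

$$\Big(t_j+\frac1{m_j}\Big)^2\Big(1+\frac{\hat\sigma_j(w)^2}{t_j^2}\Big)\le\epsilon\gamma^2\qquad\text{and}\qquad\frac{\|w\|^2}{m_j}\le\frac6\eta\,\epsilon\gamma^2, \tag{12}$$

*then*

$$\mathbb E_{x\sim\mathcal D_j}\min\Big\{1,\frac{r_j(x)^2}{\gamma^2}\Big\}\le\epsilon+C\big(\sqrt{\epsilon\omega_j}+\omega_j\big).$$

*Proof* We treat $j=1$ with failure probability $\delta/2$. The claim is trivial if $\omega_1\ge1/64$. Otherwise $m\ge64\Lambda$ and $\eta\ge1/n$, so $t_0,t_1,\gamma\ge n^{-2}$.

Apply Proposition 1 with $u=23\Lambda$ to all $t_0,t_1,\gamma$ in their ranges that are multiples of $n^{-7}$, and to $\alpha=\eta/(i\Lambda)$ for $i=1,\dots,n$. There are at most $32n^{22}$ choices, so the total failure probability is at most $\delta/4$. Together with Lemma 1, this shows that with probability at least $1-\delta/2$ we have (6) and, at every grid point,

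$$L\le(1+\alpha)V+\alpha N+C\beta\Lambda/\alpha. \tag{13}$$

Now take any parameters satisfying (12), and let $f=r_1/\gamma$. The first condition says that $V\le\epsilon$. Averaging (5) over the sample and inserting it in (6) gives

$$N\le4V+\frac{192\Lambda\|w\|^2}{m\gamma^2}\le\frac{C\Lambda\epsilon}\eta.$$

Round $t_0,t_1,\gamma$ up to the grid, and mark the resulting quantities by primes. Each parameter grows by a factor of at most $1+\zeta$, where $\zeta=n^{-5}$. If $B\succeq I$ is the operator inverted in (3), then $B^{-1}\preceq B'^{-1}\preceq(1+\zeta)B^{-1}$, so $\|w'-w\|\le2\zeta$. On the unit ball we therefore have $|r_1|\le6$, $|r_1'-r_1|\le6\zeta$ and $|f'-f|\le12n^{-4}$. Since $a'\le a\le2n$,

$$V'\le\epsilon+C/n,\qquad N'\le2N+C/n,\qquad\mathbb E\min(1,f^2)\le L'+C/n.$$

Apply (13) at the rounded point. As $1/n\le\omega_1$, it gives

$$\mathbb E\min(1,f^2)\le\epsilon+C(\epsilon/i+i\omega_1).$$

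Taking $i=\lceil\sqrt{\epsilon/\omega_1}\,\rceil\le n$ completes the proof. □

## 4 Optimisation scheme

We choose the discriminant by solving

$$\Phi=\max_{w,\ t_j\ge\eta/m_j}\left\{2w^T\Delta-\|w\|^2-\sum_j\Big(\frac{\hat\sigma_j(w)^2}{t_j}+\kappa_j^2t_j\Big)\right\}. \tag{14}$$

The objective is concave and depends on the sample only through its moments. Projecting $w$ onto the span of the sample cannot decrease it, and on that finite-dimensional space the maximum is attained.

**Optimal solution:** Let $(w,t_0,t_1)$ be a maximiser. Optimising one block of variables at a time shows that $w$ is given by (3) and that

$$t_j=\max\{\eta/m_j,\ \hat\sigma_j(w)/\kappa_j\}. \tag{15}$$

In particular $\hat\sigma_j(w)\le\kappa_jt_j$ and $t_j\le2$.

**Bias:** When $\Phi\ge\rho^2$, define

$$\gamma_j=\frac{t_j+1/m_j}{\epsilon_j}+\frac{\Phi-\rho^2}2,\qquad G=\gamma_0+\gamma_1.$$

We consider a fixed bias and a random one,

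$$b=w^T\hat x_1+t_1-\gamma_1,\qquad b_U=w^T\hat x_1+t_1-\sqrt{\gamma_1GU},$$

where $U$ is uniform on $[0,1]$ and independent of everything else.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\mathcal D_0,\mathcal D_1$ be any distributions on the unit ball, and let $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\epsilon_0,\epsilon_1\in(0,1/2]$ such that*

$$\Gamma\ge(1+\eta)\rho, \tag{16}$$

*we have $\Phi\ge\rho^2$, and*

*(a) the hyperplane $(w,b)$ satisfies $\mathrm{err}_j\le(1+\chi_j)\epsilon_j$ for $j=0,1$;*

*(b) the randomised hyperplane $(w,b_U)$ satisfies $\mathrm{err}_0/\epsilon_0+\mathrm{err}_1/\epsilon_1\le1+\chi_0+\chi_1$.*

*Here*

$$\chi_j=C\left(\sqrt{\frac{\ln^3(4n/\delta)}{\eta^3\epsilon_jm_j}}+\frac{\ln^3(4n/\delta)}{\eta^3\epsilon_jm_j}\right).$$

*Proof* We work on the event of Corollary 1, and recall that $\rho^2=\sum_j(1+\kappa_j^2)/m_j$.

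Let $v$ attain the maximum in (1). Evaluating (14) at the vector $\Gamma v$, with parameters $\hat\sigma_j(\Gamma v)/\kappa_j+\eta/m_j$, gives $\Phi\ge\Gamma^2-\eta\rho^2$. By (16),

$$\Phi-\rho^2\ge\eta\rho^2. \tag{17}$$

At the maximiser, (3) gives $w^T\Delta=\|w\|^2+\sum_j\hat\sigma_j(w)^2/t_j$. Hence

$$\Phi=w^T\Delta-\sum_j\kappa_j^2t_j=\|w\|^2-\sum_j\Big(\kappa_j^2t_j-\frac{\hat\sigma_j(w)^2}{t_j}\Big). \tag{18}$$

The first equality shows that, for every $x$,

$$G=t_0+t_1+w^T\Delta=r_0(x)+r_1(x). \tag{19}$$

In particular $1/n\le\gamma_j\le G\le8$.

By (15), the $j$th term in the last sum of (18) vanishes unless $t_j=\eta/m_j$. That sum is therefore at most $\eta\rho^2$. Using (17) and $\epsilon_jm_j\gamma_j\ge1$, we find

$$\|w\|^2\le(\Phi-\rho^2)+(1+\eta)\rho^2\le\frac3\eta(\Phi-\rho^2)\le\frac{6\gamma_j}\eta\le\frac6\eta\,m_j\epsilon_j\gamma_j^2.$$

We also have $t_j+1/m_j\le\epsilon_j\gamma_j$ and $1+\hat\sigma_j(w)^2/t_j^2\le1/\epsilon_j$. Thus (12) holds whenever $\epsilon\gamma^2=\epsilon_j\gamma_j^2$.

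For (a), equation (19) shows that an error on class $j$ implies $r_j(x)\ge\gamma_j$. Apply Corollary 1 with $\gamma=\gamma_j$ and $\epsilon=\epsilon_j$.

For (b), the probability of predicting class 0 at $x$ is

$$p(x)=\min\Big\{1,\frac{\max(r_1(x),0)^2}{\gamma_1G}\Big\}.$$

We claim that $1-p(x)\le\min\{1,r_0(x)^2/(\gamma_0G)\}$. If $r_1(x)\le0$, this follows from $r_0(x)\ge G$. Otherwise it follows from the Cauchy–Schwarz inequality

$$\frac{r_0(x)^2}{\gamma_0}+\frac{r_1(x)^2}{\gamma_1}\ge\frac{(r_0(x)+r_1(x))^2}{\gamma_0+\gamma_1}=G.$$

Apply Corollary 1 with $\gamma=\sqrt{\gamma_jG}$ and $\epsilon=\epsilon_j\gamma_j/G$. It gives $\mathrm{err}_j/\epsilon_j\le\gamma_j/G+\chi_j$, and summing over $j$ proves (b). □

The target rates may be chosen after seeing the data. For equal targets $\epsilon$, the distance $\Gamma$ is non-increasing in $\kappa$ while $\rho$ increases, so the best rate permitted by (16) can be found by bisection. Part (b) then bounds the average of the two error rates by $(1+\chi_0+\chi_1)\epsilon/2$.

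**Kernelisation and geometric interpretation:** The solution lies in the span of the sample, so (14) can be written using the kernel $K(x,x')=x^Tx'$ alone. This form also explains the threshold. The ellipsoid $\mathcal E_j$ consists of the combinations $\sum_iu_ix_i$ of points from class $j$ with $\sum_iu_i=1$ and $\sum_iu_i^2\le1/(\epsilon_jm_j)$. With class signs $y_i=\pm1$, minimising over such weights gives

$$\Gamma^2=\min_u\sum_{i,l}y_iy_lu_iu_lK(x_i,x_l).$$

The diagonal terms of this sum can contribute as much as $\rho^2$, even when all the observations are mutually orthogonal. Condition (16) asks for more separation than the diagonal can supply.

## 5 Lower bounds

We now construct a problem in which the diagonal supplies all the separation. Frigyik and Gupta (2012) bounded the worst-case Bayes error from below by giving the two classes a common atom. We spread the common mass over many orthogonal directions, so that the empirical moments fail to reveal it.

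**Theorem 2** *Fix $\eta\in(0,1/2]$. Let $m_j$ and $\epsilon_j\in(0,1/2]$ vary so that $\min_j\epsilon_jm_j\to\infty$. There are distributions $\mathcal D_0,\mathcal D_1$ on the unit sphere of $\mathbb R^{n^3+2}$ for which the following hold with probability tending to one.*

*(i) For all $\sigma_0,\sigma_1\ge0$ with $\kappa_0\sigma_0+\kappa_1\sigma_1\le1/5$, there is a unit vector $w$ with $\hat\sigma_j(w)=\sigma_j$ and*

$$w^T\Delta\ge(1-\eta)(\kappa_0\sigma_0+\kappa_1\sigma_1+\rho).$$

*In particular, $\Gamma\ge(1-\eta)\rho$.*

*(ii) Every deterministic hyperplane whose normal lies in the span of the sample has $\mathrm{err}_j\ge(1+\eta/2)\epsilon_j$ for some $j$.*

*(iii) Every classifier, randomised or not, has $\mathrm{err}_0/\epsilon_0+\mathrm{err}_1/\epsilon_1\ge1+\eta$.*

*Proof* Let $\mathbf g_0,\mathbf g_1,\mathbf e_1,\dots,\mathbf e_J$ be orthonormal, where $J=n^3$, and put $p_j=(1+\eta)\epsilon_j\le3/4$. With probability $p_j$, a point from $\mathcal D_j$ is a *noise point*, uniform on $\{\mathbf e_1,\dots,\mathbf e_J\}$. Otherwise it equals $\mathbf g_j$.

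If a classifier assigns a random noise point to class 0 with probability $q$, then $\mathrm{err}_1\ge p_1q$ and $\mathrm{err}_0\ge p_0(1-q)$. This proves (iii).

A vector in the span of the sample is orthogonal to every unobserved $\mathbf e_i$, so the corresponding hyperplane gives all these points the same label. One class then has error at least $p_j(1-n/J)$, which proves (ii) for large $n$.

For (i), let $k_j$ be the number of noise points observed in class $j$, and put

$$\hat p_j=\frac{k_j}{m_j},\qquad\hat\kappa_j=\sqrt{\frac1{\hat p_j}-1},\qquad\hat\rho=\sqrt{\frac1{k_0}+\frac1{k_1}}.$$

The observed noise points are distinct except with probability at most $n^2/J$. By Chebyshev's inequality, $\hat p_j/p_j\to1$ in probability. We may therefore work on events of probability tending to one on which these points are distinct, $\epsilon_j\le\hat p_j\le4/5$, $\hat\rho=o(1)$, and

$$\frac{\hat\rho^2}{\rho^2}=\frac{1+o(1)}{1+\eta},\qquad\frac{\hat\kappa_j^2}{\kappa_j^2}=1-\frac{1-\epsilon_j/\hat p_j}{1-\epsilon_j}\ge\frac{1-\eta}{1+\eta}-o(1). \tag{20}$$

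Let $z_j$ be the mean of the noise points observed in class $j$. The vector $v=(z_1-z_0)/\hat\rho$ has unit length. Its inner product is $h_1$ with each observed noise point of class 1 and $-h_0$ with each of class 0, where $h_j=1/(k_j\hat\rho)$ and $h_0+h_1=\hat\rho$. For $c\in[0,1]$, put

$$w=cv+a_1\mathbf g_1-a_0\mathbf g_0,\qquad a_j=ch_j+\frac{\sigma_j}{\sqrt{\hat p_j(1-\hat p_j)}}.$$

On the sample from class 1, $w^Tx$ equals $ch_1$ with frequency $\hat p_1$ and $a_1$ otherwise. Its standard deviation is thus $\sigma_1$ and its mean is $ch_1+\hat\kappa_1\sigma_1$. Class 0 is symmetric, so $\hat\sigma_j(w)=\sigma_j$ and

$$w^T\Delta=c\hat\rho+\hat\kappa_0\sigma_0+\hat\kappa_1\sigma_1. \tag{21}$$

Write $T=\kappa_0\sigma_0+\kappa_1\sigma_1\le1/5$. The second term of $a_j$ equals $\hat\kappa_j\sigma_j/(1-\hat p_j)\le5\kappa_j\sigma_j$, so

$$c\le\|w\|\le c(1+\hat\rho)+5T.$$

By continuity some $c\in[0,1]$ gives $\|w\|=1$, and this value satisfies $c\ge1-\hat\rho-5T$. Since $\hat\rho=o(1)$, equations (20) and (21) give, uniformly in $\sigma_0,\sigma_1$,

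$$w^T\Delta\ge\left(\sqrt{\frac{1-\eta}{1+\eta}}-o(1)\right)(\rho+T).$$

The square root is strictly greater than $1-\eta$, which proves the inequality in (i). Taking $\sigma_0=\sigma_1=0$ gives the bound on $\Gamma$. □

Parts (ii) and (iii) match parts (a) and (b) of Theorem 1. Part (i) also limits what can be gained by changing the form of the constraint. Suppose a machine accepts the target rates whenever some unit vector satisfies

$$w^T\Delta\ge\Psi(\hat\sigma_0(w),\hat\sigma_1(w)),$$

where $\Psi$ may depend arbitrarily on the targets, the sample sizes and $\delta$. The HP-MPM constraint (2) has this form. If acceptance is to imply conclusion (a) for a hyperplane with normal in the span of the sample, or conclusion (b) for any classifier, with vanishing remainder and confidence at least $1/2$, then

$$\Psi(\sigma_0,\sigma_1)\ge(1-o(1))(\kappa_0\sigma_0+\kappa_1\sigma_1+\rho)$$

throughout the range in (i).

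Finally, we show why Theorem 1 has to concern a particular hyperplane. The example is a standard coupon-collector construction. Logarithmic lower bounds of this kind are known for uniform margin bounds (Grønlund et al. 2020).

**Proposition 2** *Fix $\epsilon_0=\epsilon_1=\epsilon<1/3$, and let $m_0=m_1=m\to\infty$. There are distributions on the unit sphere for which, with probability tending to one, some hyperplane separates $\mathcal E_0$ from $\mathcal E_1$, lies at distance at least $\frac15\rho\sqrt{\ln(1/(3\epsilon))}$ from each, and has $\mathrm{err}_1\ge2\epsilon$.*

*Proof* Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_J$, with $J=\lceil m/\ln(1/(3\epsilon))\rceil$. Let $\mathcal D_0$ be the point mass at $-\mathbf e_0$, and let $\mathcal D_1$ be uniform on the other $J$ vectors. The unobserved fraction of these $J$ vectors has mean $(1-1/J)^m\to3\epsilon$, and it concentrates by the bounded differences inequality.

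With probability tending to one we can therefore choose a set $\mathcal I$ of $k=\lceil2\epsilon J\rceil$ unobserved indices. Put

$$w=\frac1{\sqrt2}\Big(\mathbf e_0-\frac1{\sqrt k}\sum_{i\in\mathcal I}\mathbf e_i\Big),\qquad b=-\frac1{2\sqrt k}.$$

Every $\mathbf e_i$ with $i\in\mathcal I$ is misclassified, so $\mathrm{err}_1\ge2\epsilon$. The unit vector $w$ projects $\mathcal E_1$ to $0$ and $\mathcal E_0$ to $-1/\sqrt2$. For large $m$, the distance from the hyperplane to each ellipsoid is therefore at least

$$\frac1{2\sqrt k}=\Big(\frac14+o(1)\Big)\rho\sqrt{\ln\frac1{3\epsilon}}.\qquad\square$$

## 6 Conclusions

For bounded inputs and target rates of at most $1/2$, estimating the moments of an MPM costs a gap of $\rho$ between its ellipsoids. This is sharp, including the constant, when $\epsilon_jm_j\gg\ln^3(n/\delta)$. At fixed error rates and small projected variances, it lowers the separation required by the HP-MPM from order $m^{-1/4}$ to order $m^{-1/2}$. It also supports the view of Cousins and Shawe-Taylor (2017) that each class should contribute according to its own sample size. The relevant quantity is $\epsilon_jm_j$, the expected number of observations in a set as rare as the permitted errors.

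The results have three limitations. First, Theorem 1 bounds the error under the actual distributions and has a remainder. The HP-MPM has no such remainder, and covers every distribution with the same true moments. Second, we have not optimised the constant or the powers of $\eta$ and the logarithm in $\chi_j$, and we make no claim that the bound is numerically useful for small samples. Third, the threshold is a worst case over distributions and dimensions, so a smaller correction may be valid when the covariance spectra decay quickly. Finding the optimal remainder, and a sharp threshold that adapts to the spectra, are natural next steps.
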